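\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\psh}[2]{\left\langle #1,#2\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Worst-Start Running Time of the Max-Max Algorithm under Gaussian Noise: Polynomial in the Order of the Group, Superpolynomial for Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The max-max algorithm estimates a template by alternately registering the observations and averaging them. For a finite group of isometries it is known to stop, and we study how many steps this takes. Without noise, the number of steps can be exponential, even for circular shifts of signals. With white Gaussian noise, we prove that with high probability it is polynomial in the sample size, the dimension, the signal to noise ratio and the order of the group, for every finite group and every starting point. We then show that the order of the group cannot be replaced by its logarithm. For unlabelled clouds of $k$ points in $\R^5$, where max-max is the usual fixed-point iteration for Wasserstein barycenters, we construct clouds such that, after adding noise of inverse polynomial relative size, with high probability some starting point needs $\exp(ck^{1/17})$ steps. This starting point depends on the noise. So this algorithm, unlike $k$-means, does not have polynomial smoothed complexity. Recomputing the mean after each single registration restores a polynomial bound for all groups that permute coordinates.
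\end{abstract}

\tableofcontents

\section{Introduction}

When signals, images or point clouds are observed up to unknown transformations, a common estimate of their template is obtained by registering each observation on a current guess, averaging, and repeating. This is the max-max algorithm~\cite{AAT,DPA}, also called hard assignment in multi-reference alignment~\cite{BHB}. Devilliers, Pennec and Allassonnière~\cite{DPA} proved that, for a finite group of isometries, it stops after finitely many steps, generically at a local minimum of the empirical variance. Their proof shows that no registration of the sample is visited twice, which gives a bound exponential in the sample size. Yet their experiment with $10^5$ noisy signals stopped after 94 steps. We examine whether noise can account for such a gap.

\textbf{Notation:} a finite group $G$, with identity $e$ and order $|G|\geq2$, acts linearly and isometrically on $\R^N$. We identify $G$ with a group of orthogonal matrices. Two examples recur: $\Z/N\Z$ acting on signals by circular shifts, and the symmetric group $\mathfrak S_k$ acting on clouds $(\R^d)^k$ by relabelling the points.

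\textbf{The noise model} is
\begin{equation}
Y_i=\bar Y_i+s\,\xi_i,\qquad i=1,\dots,I,
\label{model}
\end{equation}
where the centres $\bar Y_i\in\R^N$ are arbitrary, $s>0$, and the $\xi_i$ are independent standard Gaussian vectors. We write $\rho=\max_i\|\bar Y_i\|/s$. This is the model of smoothed analysis~\cite{ST}. Conditionally on the transformations $\phi_i$, it contains the generative model $Y_i=\phi_i t_0+\sigma\epsilon_i$ of~\cite{DPA} with white Gaussian noise, for which $s=\sigma/\sqrt N$ and $\rho=\sqrt N\|t_0\|/\sigma$.

\textbf{Karcher means and the max-max algorithm:} an empirical Karcher mean is a local minimum of $F_I(m)=\frac1I\sum_i\min_{g\in G}\|m-gY_i\|^2$. From a starting point $m_0$, the algorithm computes
\[
g_i^n\in\operatorname*{argmax}_{g\in G}\psh{m_n}{gY_i},\qquad m_{n+1}=\frac1I\sum_{i=1}^Ig_i^nY_i .
\]
Its \emph{running time} $T$ is the first $n$ such that $m_{n+1}=m_n$. All our results hold for any way of breaking ties.

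\textbf{Questions:}
\begin{itemize}
\item Can the running time really be exponential, and does noise prevent this?
\item What happens for groups of exponential order, such as $\mathfrak S_k$, for which each step still takes polynomial time?
\end{itemize}

\textbf{Contribution:} without noise, $T$ can be exponential for circular shifts (Proposition~\ref{prop:worst}). Under~\eqref{model}, with high probability $T$ is polynomial in $I$, $N$, $\rho$ and $|G|$ from every starting point (Theorem~\ref{thm:upper}). For relabellings of clouds in $\R^5$, there are centres with polynomial $I$ and $\rho$ for which, with high probability, some starting point needs $\exp(ck^{1/17})$ steps (Theorem~\ref{thm:lower}). These centres are not copies of one template, and the starting point depends on the noise. Finally, a sequential variant is polynomial with high probability whenever $G$ permutes coordinates (Proposition~\ref{prop:seq}).

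The closest earlier results concern other alternating algorithms. The $k$-means algorithm is exponential in the worst case~\cite{Vat} and has polynomial smoothed complexity~\cite{AMR}. The same is true of the iterative closest point algorithm~\cite{AV}. For averaging under dynamic time warping, \cite{BDER} gives an exponential worst case and a smoothed bound that is polynomial for a fixed number of sequences. A superpolynomial smoothed lower bound is known for a local search for Max-Cut~\cite{MS}. Certificates of global optimality for means in quotient spaces are studied in~\cite{MNW}. None of these results bounds the running time of the max-max algorithm.

Section~\ref{sec:upper} presents the polynomial bound. Section~\ref{sec:lower} presents the long runs and the sequential variant. The two theorems are proved in the appendices.

\section{Polynomial Running Time under Gaussian Noise}
\label{sec:upper}

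The first theorem makes no assumption on the finite group, on the position of the centres, or on the ratio between $I$ and $N$.

\begin{theorem}
\label{thm:upper}
Let $Y_1,\dots,Y_I$ follow~\eqref{model}, let $\eta\in(0,1)$, and set
\begin{equation}
L=\rho+\sqrt N+\sqrt{2\log(2I/\eta)}.
\label{L}
\end{equation}
With probability at least $1-\eta$, simultaneously for all starting points,
\[
T\leq C\,I^6\,|G|^{12}\,L^6\,\eta^{-4},
\]
where $C$ is an absolute constant. Almost surely, every output of the algorithm is an empirical Karcher mean.
\end{theorem}

For circular shifts $|G|=N$, so in the setting of the experiments of~\cite{DPA} the algorithm finds a Karcher mean in time polynomial in $I$, $N$ and $\|t_0\|/\sigma$. For $G=\{\pm\Id\}$ the theorem applies to the $L^1$ principal component iteration of~\cite{Kwa}. We have not optimized the exponents.

The proof is in Appendix~\ref{app:upper}. It shows that each step increases $\|m_n\|^2$ by an inverse polynomial amount.
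\begin{itemize}
\item The changes of registration in a step generate a subgroup. The step takes place in the orthogonal complement $V$ of the vectors fixed by this subgroup.
\item If at most $2\dim V$ observations change, there are too few possible steps for any of them to be very short.
\item If more observations change, a small increase would require more near ties than the $\dim V$ relevant coordinates of $m_n$ can produce, unless $m_n$ is almost symmetric.
\item An almost symmetric $m_n$ either does not occur or is followed by a long step.
\end{itemize}
The distinction between few and many changes comes from the analysis of $k$-means~\cite{AV,AMR}. Here the threshold between the two cases is set by the subgroup.

\section{Long Runs of the Max-Max Algorithm}
\label{sec:lower}

\subsection{Without Noise, Circular Shifts Can Require Exponentially Many Steps}

Both lower bounds use a binary counter. Symmetric threshold networks with exponentially long transients are classical~\cite{GM}, and we follow the usual idea of running a smaller network twice. We also need the matrix of the network to be a Gram matrix whose entries have linearly many digits.

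\begin{lemma}
\label{lem:counter}
Let $p\geq2$ and $K=3p-2$. There are vectors $B,D_1,\dots,D_K\in\R^K$ of norm at most $K10^{4p}$ with the following properties, where $y(x)=B+\sum_ax_aD_a$ for $x\in\{0,1\}^K$.
\begin{enumerate}
\item[(i)] $\|y(x)-y(x')\|\geq1$ for $x\neq x'$.
\item[(ii)] Let $x^0=0$, and let $x^{n+1}_a$ be $1$ if $\psh{y(x^n)}{D_a}>0$ and $0$ otherwise. Then $|\psh{y(x^n)}{D_a}|\geq1$ for all $n$ and $a$, and $x^{n+1}\neq x^n$ for all $n<2^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build a symmetric integer matrix $W$ and an integer vector $b$ level by level. The \emph{field} of unit $a$ in state $x$ is $(Wx+b)_a$. At each step, the units with positive field are set to $1$ and the others to $0$. Put $\tau_j=10^{4j}$. The network with $j$ levels will satisfy:
\begin{itemize}
\item starting from $0$, it first reaches the all-ones state $\mathbf1$ at time $T_j=2^{j+1}-3$, and no field vanishes along the way;
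\item in state $\mathbf1$, the field $f_a$ of a unit of level $i$ lies in $[1,2\tau_i]$.
\end{itemize}
Level $1$ is a single unit with $W=\tau_1$ and $b=1$. Suppose that $j$ levels, with $K_j$ units in total, have been built. Let $\Phi=\sum_a(f_a+3)\leq10\tau_j$. Level $j+1$ consists of three units $\mathsf t,\mathsf r,\mathsf c$ (trigger, reset, cancel) with diagonal entries $\tau_{j+1}$. For each old unit $a$, set
\begin{gather*}
W_{\mathsf ta}=2,\qquad W_{\mathsf ra}=-(f_a+3),\qquad W_{\mathsf ca}=f_a+1,\\
W_{\mathsf{tr}}=W_{\mathsf{rc}}=\Phi+2,\qquad W_{\mathsf{tc}}=0,\qquad
b_{\mathsf t}=1-2K_j,\qquad b_{\mathsf r}=-1,\qquad b_{\mathsf c}=-\Phi .
\end{gather*}
Until the old units reach $\mathbf1$, the new units have negative fields and do not interfere. From time $T_j$, the successive states $(x,x_{\mathsf t},x_{\mathsf r},x_{\mathsf c})$ are
\[
(\mathbf1,0,0,0)\to(\mathbf1,1,0,0)\to(\mathbf1,1,1,0)\to(0,1,1,1).
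\]
Indeed, $\mathsf t$ has field $1$ in the first state and $\mathsf r$ has field $1$ in the second. The unit $\mathsf c$ has field $-2K_j$ in these two states. In the third, its field is $\Phi+2-2K_j>0$, and every old unit has field $-1$. A new unit that is on stays on because of its diagonal entry.

Since $W_{\mathsf ta}+W_{\mathsf ra}+W_{\mathsf ca}=0$, the old units now repeat their whole run, and their fields $f_a$ are unchanged. Hence $T_{j+1}=2T_j+3$. In state $\mathbf1$ the fields of the new units lie between $\tau_{j+1}$ and $\tau_{j+1}+\Phi+3$. This completes the induction.

An entry joining level $i$ to a higher level has absolute value at most $3\tau_i$. An off-diagonal entry within level $i$ is at most $11\tau_{i-1}$. So for every $a$,
\[
\sum_{a'\neq a}\frac{|W_{aa'}|}{\sqrt{W_{aa}W_{a'a'}}}\leq2\sum_{u\geq1}9\cdot100^{-u}+22\cdot10^{-4}<\frac12 .
\]
Thus $W\succeq\frac12\operatorname{diag}(W)\succeq\Id$. Let the $D_a$ be the columns of $W^{1/2}$ and let $B=W^{-1/2}b$. Then $\psh{y(x)}{D_a}=(Wx+b)_a$, and all the claims follow from $W\succeq\Id$, $|b_a|\leq\tau_p$ and $T_p\geq2^p$.
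\end{proof}

\begin{proposition}
\label{prop:worst}
Let $p\geq2$, $I=3p-1$ and $N=2I$. There are $I$ signals in $\R^N$ such that the max-max algorithm for circular shifts, started at their plain average, satisfies $T\geq2^{I/3}$.
\end{proposition}

\begin{proof}
For $v\in\R^I$, let $[v]=(\Lambda e_1+v,\Lambda e_1-v)\in\R^N$, where $e_1$ is the first basis vector of $\R^I$. The shift by $I$ maps $[v]$ to $[-v]$. With $K=I-1$ and the vectors of Lemma~\ref{lem:counter}, take
\[
Y_a=[(-D_a/2,0)]\quad(a\leq K),\qquad Y_I=\Big[\Big(B+\tfrac12\textstyle\sum_aD_a,\ \Lambda'\Big)\Big].
\]
Let $M(x)$ be the sum of these signals after shifting by $I$ those $Y_a$ for which $x_a=1$. Then
\[
\psh{M(x)}{[\pm v]}=2I\Lambda^2\pm2\psh{(y(x),\Lambda')}{v}.
\]
Any other shift of $[v]$ gives an inner product that does not depend on $\Lambda$. Choose $\Lambda'$ large, and then $\Lambda$ large. When registered on $M(x)$, the signal $Y_I$ is not shifted, and $Y_a$ is shifted by $I$ or by $0$ according to whether $\psh{y(x)}{D_a}$ is positive or negative. Hence $m_n=M(x^n)/I$ and $T\geq2^p$.
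\end{proof}

\subsection{For Point Clouds, Long Runs Survive the Noise}

Let $\mathfrak S_k$ act on $(\R^d)^k$. The quotient distance is then $\sqrt k$ times the quadratic Wasserstein distance between uniform measures on $k$ points, and registration is an assignment problem. The max-max algorithm becomes the fixed-point iteration for barycenters with free support and uniform weights~\cite{CD,ABCM,ZP}. It can also be seen as $k$-means with one constraint: each cloud gives exactly one point to each cluster. Without this constraint, the expected number of steps from the worst starting point is polynomial under Gaussian noise~\cite{AMR}. With the constraint this is false.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ such that, for infinitely many $k$, there are $I\leq k$ clouds $\bar Y_1,\dots,\bar Y_I\in(\R^5)^k$ of norm at most $k^C$ with the following property. Let the $Y_i$ follow~\eqref{model} with $s=1$. With probability tending to $1$ as $k\to\infty$, there is a starting point from which the max-max algorithm for $\mathfrak S_k$ satisfies
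\[
T\geq\exp\big(c\,k^{1/17}\big).
\]
The starting point is an average of relabellings of $Y_1,\dots,Y_I$.
\end{theorem}

In particular, no bound polynomial in $I$, $N$, $\rho$ and $\log|G|$ can hold in Theorem~\ref{thm:upper}.

Simply perturbing the counter would not prove this. In a long run almost all steps are superpolynomially short, whereas one relabelling moves the mean by an inverse polynomial amount. The noise of many clouds must therefore cancel almost exactly at nearly every step. The proof, given in Appendix~\ref{app:lower}, obtains these cancellations as follows.
\begin{itemize}
\item A ring of template points is arranged so that each of many clouds has just two competitive ways to fill it. They differ by one cyclic shift.
\item For each place in the ring, a cloud holds many candidate points with the same centre. The starting point decides which candidate enters the ring, and the algorithm never revises this decision.
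\item There are exponentially many selections of candidates. One of them makes prescribed linear combinations of the noise take prescribed values, with exponentially small error.
\item For this selection the clouds shift in classes, and the classes behave as the units of Lemma~\ref{lem:counter}.
\end{itemize}

\subsection{Updating the Mean after Each Registration}

The long run uses simultaneous changes that cancel one another. This suggests updating the mean immediately, as in MacQueen's version of $k$-means~\cite{Mac}. Keep registrations $g_1,\dots,g_I$ and their sum $M=\sum_ig_iY_i$. While some $g_i$ fails to maximize $g\mapsto\psh{M}{gY_i}$, replace that $g_i$ by a maximizer and recompute $M$.

\begin{proposition}
\label{prop:seq}
Suppose that $G$ acts by permuting the coordinates of $\R^N$, as it does for point clouds. Under~\eqref{model}, with $L$ as in~\eqref{L} and with probability at least $1-\eta$, this procedure makes at most $I^4N^4L^2\eta^{-2}$ replacements from any initial registrations, and the final $M/I$ is an empirical Karcher mean.
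\end{proposition}

\begin{proof}
Rescale so that $s=1$. With probability at least $1-\eta/2$, all $\|Y_i\|$ are at most $L$. With probability at least $1-\eta/2$, any two coordinates of the same observation differ by at least $\gamma=\eta/(IN^2)$. A replacement then adds to $M$ a vector $\Delta$ with $\|\Delta\|\geq\gamma$ and $\psh M\Delta\geq0$. So $\|M\|^2$ increases by at least $\gamma^2$, and it never exceeds $I^2L^2$. The final $M/I$ is a possible output of the max-max algorithm, so the last assertion of Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Discussion and Conclusion}

The Gaussian noise that biases the estimated template~\cite{DPA} also guarantees a polynomial running time, provided that the group has polynomial order. For relabellings of point clouds it gives no such guarantee, and the cause is the simultaneous update. These results concern the time needed to reach a Karcher mean. They do not say that this mean is a global minimum or that it is close to the template.

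Theorem~\ref{thm:lower}, like Theorem~\ref{thm:upper}, is about the worst starting point for the observed sample. We do not know whether long runs on point clouds can occur with high probability when the starting point is chosen independently of the noise, when all the centres are relabellings of one template, or when the points lie in dimension two or three.

\appendix
\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Rescale so that $s=1$, and put
\[
q=|G|,\qquad\theta=\frac{\eta}{200q^4L},\qquad\gamma=\frac{\eta\theta}{200I^2q^2L}.
\]
We use two standard facts. A Gaussian vector in dimension $r$ with covariance at least $v^2\Id$ falls in a given ball of radius $x$ with probability at most $(x/v)^r$. A ball or sphere of radius $R$ in dimension $r$ contains an $\varepsilon$-net with at most $(1+2R/\varepsilon)^r$ points.

\paragraph{A spectral gap.} Let $h_1,\dots,h_u\in G$, and let $V$ be the orthogonal complement of their common fixed vectors. It is the sum of the images of the $h_i-\Id$. We claim that
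\begin{equation}
\max_i\|h_iv-v\|\geq\|v\|/q\qquad\text{for }v\in V.
\label{gap}
\end{equation}
The average of $hv$ over the subgroup generated by the $h_i$ is fixed and lies in $V$, so it is zero. Some $h$ in this subgroup therefore has $\psh v{hv}\leq0$, and so $\|hv-v\|\geq\|v\|$. This $h$ is a product of fewer than $q$ generators, and the triangle inequality gives~\eqref{gap}. Note also that $\|h^{-1}v-v\|=\|hv-v\|$. For a single element $h$, we write $V_h$ for $V$.

\paragraph{Four properties of the sample.} A \emph{move} is a nonempty set $S\subset\{1,\dots,I\}$ together with pairs $g_i\neq g_i'$ for $i\in S$. There are at most $(Iq^2)^u$ moves with $|S|=u$. To a move we attach the elements $h_i=g_i'g_i^{-1}$, their space $V$, its dimension $r\geq1$, and the vector
\[
\Delta=\sum_{i\in S}(g_i'-g_i)Y_i=\sum_{i\in S}(h_i-\Id)g_iY_i\in V.
\]
By Gaussian concentration, $\max_i\|Y_i\|\leq L$ with probability at least $1-\eta/2$. For each property below, we bound the probability that it fails while this inequality holds.

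\medskip\noindent\emph{(a) Every move with $|S|\leq2r$ has $\|\Delta\|>\gamma$.}

By~\eqref{gap}, the covariance of $\Delta$ on $V$ is at least $q^{-2}\Id$. So a given move fails with probability at most $(\gamma q)^r\leq(\gamma q)^{|S|/2}$. The total is at most $\sum_{u\geq1}(Iq^2\sqrt{\gamma q})^u\leq\eta/100$.

\medskip\noindent\emph{(b) For every move with $|S|>2r$, there is no $v\in V$ with $\|v\|\leq IL$ such that, for all $i\in S$,}
\[
\|h_iv-v\|\geq\theta\qquad\text{\emph{and}}\qquad|\psh v{(g_i'-g_i)Y_i}|\leq\gamma^2 .
\]

Take a $\gamma^2/(2L)$-net of this ball with at most $(5IL^2/\gamma^2)^{|S|/2}$ points. If such a $v$ exists, a point of the net satisfies the same inequalities with $\theta/2$ and $2\gamma^2$. For a fixed point satisfying the first inequalities, the $|S|$ inner products are independent Gaussian variables with standard deviations at least $\theta/2$. The total probability is thus at most
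\[
\sum_{u\geq1}\Big(Iq^2\cdot\frac{\sqrt{5I}\,L}{\gamma}\cdot\frac{4\gamma^2}{\theta}\Big)^u\leq\sum_{u\geq1}\Big(\frac\eta{20}\Big)^u\leq\frac\eta{19}.
\]

\noindent\emph{(c) For every $h\neq e$ and $(g_i)\in G^I$, the sum $M=\sum_ig_iY_i$ satisfies $hM\neq M$. If $I\leq2\dim V_h$, then $\|hM-M\|\geq\theta$.}

The vector $hM-M$ is Gaussian on $V_h$ with covariance at least $q^{-2}\Id$, so the first assertion holds almost surely. For a given $h$, the second fails with probability at most $q^I(\theta q)^{\dim V_h}\leq\theta q^3$. The total is at most $\theta q^4\leq\eta/200$.

\medskip\noindent\emph{(d) For every $h\neq e$ with $I>2\dim V_h$, every $(g_i)\in G^I$ and every unit vector $w\in V_h$, we have $\max_i|\psh w{g_iY_i}|>2\theta$.}

Take a $\theta/L$-net of the unit sphere of $V_h$ with at most $(3L/\theta)^{I/2}$ points. A failure gives a point of the net for which all $I$ inner products are at most $3\theta$ in absolute value. The total probability is at most
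\[
q\cdot q^I(3L/\theta)^{I/2}(3\theta)^I=q\,(27q^2L\theta)^{I/2}\leq\eta/14 .
\]

Hence, with probability at least $1-\eta$, we have $\max_i\|Y_i\|\leq L$ and (a)--(d) all hold. We work on this event.

\paragraph{Each step makes progress.} Let $1\leq n<T$. Write $g_i=g_i^{n-1}$, $g_i'=g_i^n$, $M=Im_n$ and $M'=Im_{n+1}$. The indices with $g_i\neq g_i'$ define a move with $\Delta=M'-M$, and
\begin{equation}
\|M'\|^2-\|M\|^2=\|\Delta\|^2+2\sum_{i\in S}\psh M{(g_i'-g_i)Y_i}.
\label{gain}
\end{equation}
Each term of the sum is nonnegative, because $g_i'$ is a registration on $M$. Suppose, for a contradiction, that~\eqref{gain} is less than $\gamma^2$.

We first show that $\|M-hM\|\geq\theta$ for every $h\neq e$. If this fails for some $h$, then by (c) we have $I>2\dim V_h$, and $w=(M-hM)/\|M-hM\|$ is a well-defined unit vector of $V_h$. Optimality of $g_i'$ gives $\psh M{g_i'Y_i}\geq\psh M{h^{-1}g_i'Y_i}$, that is, $\psh w{g_i'Y_i}\geq0$ for every $i$. By (d), $\psh w{M'}>2\theta$. On the other hand, $\psh wM=\|M-hM\|/2<\theta/2$. So $\|\Delta\|>\theta>\gamma$, which contradicts our assumption.

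Next, (a) forces $|S|>2r$. Let $v$ be the orthogonal projection of $M$ on $V$. Then $\|v\|\leq IL$. Since $M-v$ is fixed by all the $h_i$, for $i\in S$ we have
\[
\|h_iv-v\|=\|h_iM-M\|\geq\theta,\qquad\psh v{(g_i'-g_i)Y_i}=\psh M{(g_i'-g_i)Y_i}\in[0,\gamma^2].
\]
This contradicts (b). So~\eqref{gain} is at least $\gamma^2$. Since $\|Im_T\|\leq IL$ when $T\geq1$, we obtain
\[
T\leq1+\frac{I^2L^2}{\gamma^2}=1+200^4\,I^6q^{12}L^6\eta^{-4}.
\]

\paragraph{The output is a Karcher mean.} Fix $(g_j)\in G^I$, an index $i$ and $g\neq g_i$. The quantity $\psh{\sum_jg_jY_j}{(g_i-g)Y_i}$ is a polynomial in the sample. It is not the zero polynomial, since it equals $\|(g_i-g)Y_i\|^2/2$ when the other observations vanish. Almost surely, none of these finitely many polynomials vanishes. The registrations on an output $\hat m$ are then unique, so they remain optimal near $\hat m$. There $F_I(m)=F_I(\hat m)+\|m-\hat m\|^2$, as in~\cite[Proposition~2]{DPA}. \qed

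\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{A Selection Lemma}

The following lemma is a second moment argument of the kind used for random partitions and subset sums~\cite{KKLO,Lue}. Having many candidates in each place allows us to treat all the linear constraints at once.

\begin{lemma}
\label{lem:select}
For each $c\in\{1,\dots,Q\}$, let $\zeta_{c,1},\dots,\zeta_{c,\nu}$ be standard Gaussian vectors in $\R^d$, all independent. For $f\in\{1,\dots,\nu\}^Q$, put $\zeta_f=(\zeta_{c,f(c)})_c\in(\R^d)^Q$. Let $P$ be the orthogonal projection on a subspace $E$ of $(\R^d)^Q$, and suppose that each of its $Q$ diagonal blocks has trace at most $\lambda$. Let $\beta\in E$ with $\|\beta\|\leq1$, and let $\varepsilon\in(0,1/2]$ satisfy $\lambda(1+\log(1/\varepsilon))\leq1$. Then, with probability at least
\[
1-4\big(e^{2Q/\nu}-1\big)-2\varepsilon(\dim E+1),
\]
some $f$ satisfies $\|P\zeta_f-\beta\|\leq\sqrt\varepsilon$.
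\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\mathcal N(0,\varepsilon^2\Id)$ on $E$. Put $Z_f=\varphi(P\zeta_f-\beta)$ and $Z=\sum_fZ_f$. Then $\E Z_f$ is the density at $\beta$ of $\mathcal N(0,v\Id)$, where $v=1+\varepsilon^2$.

Let $f$ and $f'$ agree exactly on the set $O$, and let $\Pi_O$ be the projection on the blocks in $O$. The cross-covariance of $P\zeta_f$ and $P\zeta_{f'}$ is $P\Pi_OP$. Its eigenvalues $q_j$ on $E$ lie in $[0,1]$ and have sum at most $\lambda|O|$. Moreover, $\E(Z_fZ_{f'})$ is the density at $(\beta,\beta)$ of this pair after adding independent $\mathcal N(0,\varepsilon^2\Id)$ vectors. In an eigenbasis we find
\[
\frac{\E(Z_fZ_{f'})}{(\E Z_f)^2}=\prod_j\Big(1-\frac{q_j^2}{v^2}\Big)^{-1/2}\exp\Big(\frac{\beta_j^2q_j}{v(v+q_j)}\Big).
\]
The function $q\mapsto-\frac12\log(1-q^2/v^2)$ is convex, vanishes at $0$, and is at most $\log(1/\varepsilon)$ at $1$. So the ratio is at most $\exp((1+\log(1/\varepsilon))\sum_jq_j)\leq e^{|O|}$. Averaging over $f$ and $f'$ gives
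\[
\frac{\E Z^2}{(\E Z)^2}\leq\Big(1+\frac{e-1}\nu\Big)^Q\leq e^{2Q/\nu}.
\]
By Chebyshev's inequality, $Z\leq\E Z/2$ with probability at most $4(e^{2Q/\nu}-1)$.

Now let $Z'=\sum_f\|P\zeta_f-\beta\|^2Z_f$. Under the law weighted by $Z_f$, the vector $P\zeta_f$ is $\mathcal N(\beta/v,(\varepsilon^2/v)\Id)$. Hence $\E Z'\leq\varepsilon^2(\dim E+1)\E Z$. If no $f$ is suitable and $Z>\E Z/2$, then $Z'\geq\varepsilon\E Z/2$. By Markov's inequality, this has probability at most $2\varepsilon(\dim E+1)$.
\end{proof}

\subsection{The Clouds}

Let $p$ be large and $K=3p-2$. Set
\[
\ell=K^3,\quad t=K^4,\quad I_0=(2K+1)t,\quad Q=I_0\ell,\quad\nu=K^9,\quad k=\ell+2(\nu-1)Q .
\]
Thus $k\leq7K^{17}$. Let $\Lambda=K^{c_1}$. We write $x\lesssim x'$ if $x\leq K^{c_0}x'$ for large $K$, where $c_0$ is an absolute constant that does not depend on $c_1$. Only finitely many such constants occur. We fix $c_1$ so large that every comparison below between two different powers of $\Lambda$ is decided by the larger power.

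We identify $\R^5$ with $\C\times\C\times\R$ and call the last coordinate the \emph{height}. Put $\omega^x=\exp(2\pi\sqrt{-1}\,x/\ell)$.

There are $I=I_0+2$ clouds: an \emph{anchor}, a \emph{controller}, and $I_0$ \emph{selecting} clouds. The selecting clouds are divided into $2K+1$ classes of size $t$. These are the \emph{switching} classes $(a,+)$ and $(a,-)$ for $1\leq a\leq K$, and one \emph{ballast} class.

\paragraph{Positions.} We call the $k$ indices of the template \emph{positions}. A registration of a cloud places one of its points at each position. Each position $j$ has an \emph{address} $A_j\in\C\times\C$.

There are $\ell$ \emph{ring} positions $l\in\Z/\ell\Z$, with addresses $(\omega^l,0)$. The other positions are grouped in $Q$ \emph{cells} $c=(i,l)$, where $i$ is a selecting cloud and $l\in\Z/\ell\Z$. Give each cell its own $Q$-th root of unity $v_c$, and put
\[
(u_c,\pi_c)=\begin{cases}\big(\omega^{l+1/2},\ \tfrac12(\omega^l+\omega^{l+1})\big)&\text{if $i$ is switching},\\ (\omega^l,\ \omega^l)&\text{if $i$ is ballast}.\end{cases}
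\]
The cell $c$ contains $\nu-1$ \emph{open} positions with address $(\pi_c,v_c)$ and $\nu-1$ \emph{closed} positions with address $(0,v_c)$.

\paragraph{Centres.} Each cloud has $k$ points, with the following centres.
\begin{itemize}
\item A selecting cloud $i$ has, for each of its own cells $c=(i,l)$, $\nu$ \emph{candidates} at $(\Lambda^2u_c,0,0)$ and $\nu-1$ \emph{fillers} at $(0,\Lambda^2v_c,0)$. For every other cell $c$, it has $2(\nu-1)$ fillers at $(0,\Lambda^2v_c,0)$.
\item The controller has one point at $(\Lambda^2\omega^l,0,0)$ for each $l$. For each cell $c$, it has $\nu-1$ points at $(0,\Lambda^2v_c,\Lambda^4)$ and $\nu-1$ points at $(0,\Lambda^2v_c,-\Lambda^4)$.
\item The anchor has one point at $(\Lambda^3A_j-o_j,0)$ for each position $j$. The offsets $o_j\in\C\times\C$ are defined below.
\end{itemize}
Now add the noise. With probability tending to $1$, the noise of every point has norm at most $K$, and any two candidates of the same cell have heights that differ by at least $K^{-27}$. For the second statement, note that there are at most $Q\nu^2\leq3K^{26}$ such pairs. We assume both statements from now on.

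\paragraph{Admissible registrations.} A \emph{selection} chooses one candidate in each cell. Given a selection, fix signs $h_j\in\{\pm1\}$ on the positions of the cells as follows. Each cell has $\nu-1$ signs of each kind, and its number of negative \emph{open} positions equals the number of its candidates that are lower than the selected one. Put $h_j=0$ on the ring.

A registration of the sample is \emph{admissible with pattern} $x\in\{0,1\}^K$ if it satisfies the following conditions.
\begin{enumerate}
\item The anchor point built for $j$ is at a position with address $A_j$.
\item The controller has its point of index $l$ at the ring position $l$. Its points for the cell $c$ are in $c$, and the one at position $j$ has a height of sign $h_j$.
\item In a selecting cloud, each filler is in its cell, and the unselected candidates occupy the open positions of their cell. The selected candidates of the cells $(i,l)$ are either all at $l$, or all at $l+1$. In the latter case the cloud is \emph{shifted}.
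\item Ballast clouds are not shifted. The class $(a,+)$ is shifted if and only if $x_a=1$, and the class $(a,-)$ is shifted if and only if $x_a=0$.
\end{enumerate}
Let $o_j$ be the $\C\times\C$ part of the sum of the centres placed at $j$ by all the clouds other than the anchor. Exactly half of the switching clouds are shifted, whatever the pattern. So $o_j$ depends only on $A_j$, and not on the selection or on the admissible registration. We have $\|o_j\|\lesssim\Lambda^2$, and all the clouds have norm at most $k^C$ for an absolute constant $C$.

By the choice of the offsets, the sum $M$ of an admissibly registered sample satisfies
\begin{equation}
M_j=(\Lambda^3A_j,\ \Lambda^4h_j)+e_j,\qquad\|e_j\|\lesssim1 .
\label{Mj}
\end{equation}

\begin{lemma}
\label{lem:stable}
Let $M$ be the sum of an admissible registration. Any optimal registration of the sample on $M$ satisfies conditions 1--3 with the same selection and the same signs, and it shifts no ballast cloud.
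\end{lemma}

\begin{proof}
The score of a registration of one cloud is the sum over $j$ of the inner product of $M_j$ with the point placed at $j$. We expand it using~\eqref{Mj}. Distinct addresses are at distance $\gtrsim1$. Likewise, whenever an inner product of an address with some $v_c$, $u_c$ or $\omega^l$ is not maximal, it falls short of the maximum by $\gtrsim1$.

\emph{The anchor.} If the point built for $\pi(j)$ is placed at $j$, the score is $\Lambda^6\sum_j\psh{A_j}{A_{\pi(j)}}$ up to an error $\lesssim\Lambda^5$. The sum equals a constant minus $\frac12\sum_j\|A_j-A_{\pi(j)}\|^2$. This gives condition~1.

\emph{The controller.} Up to an error $\lesssim\Lambda^4$, the score is the sum of an address term with coefficient $\Lambda^5$ and a height term with coefficient $\Lambda^8$. Under condition~2, every point achieves its largest possible contribution to both terms. Conversely, if every point does so, the points of each cell fill that cell with the signs $h_j$, and the remaining points go to their own ring positions. Any other registration therefore loses $\gtrsim\Lambda^5$.

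\emph{A selecting cloud $i$.} Up to an error $\lesssim\Lambda^3$, the score is an address term with coefficient $\Lambda^5$, plus
\begin{equation}
\Lambda^4\sum_jh_j\times(\text{height of the point placed at }j).
\label{height}
\end{equation}
The quantity~\eqref{height} is $\lesssim\Lambda^4$ in absolute value. A filler makes its largest contribution to the address term exactly when it is in its cell. A candidate of the cell $(i,l)$ does so exactly when the first component of the address lies on the segment $[\omega^l,\omega^{l+1}]$ (switching case) or equals $\omega^l$ (ballast case). These requirements can all be met together, so an optimal registration meets them all.

The fillers thus fill the cells of the other clouds. They also fill the closed positions of the cells of $i$, which no candidate accepts. The open positions of $(i,l)$ can only receive candidates of $(i,l)$. One candidate of this cell remains. It goes to the ring position $l$, or possibly to $l+1$ if $i$ is switching. Since each ring position receives one point, either all these candidates go to $l$ or all go to $l+1$.

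Finally, suppose that in some cell the candidate placed on the ring is not the selected one. Rearrange the candidates of this cell by height: the lowest go to the negative open positions, the next one to the ring, and the others to the positive open positions. By the choice of the signs, the selected candidate is now on the ring. The address term is unchanged, and~\eqref{height} increases by at least $\Lambda^4K^{-27}$. This exceeds the error terms and contradicts optimality.
\end{proof}

\subsection{The Dynamics on the Ring}

Let $\mathcal V=(\R^5)^\ell$ be the space of the ring positions, and let $R$ be the shift $(RX)_{l+1}=X_l$. For a selecting cloud $i$, let $\zeta_i\in\mathcal V$ be the noise of its selected candidates. Let $\zeta_0\in\mathcal V$ be the sum of the noises of the ring points of the anchor and of the controller. For an admissible registration with pattern $x$, the ring part of $M$ is
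\begin{equation}
M^\circ(x)=M^\star+\zeta_0+\sum_{i\text{ not shifted}}\zeta_i+\sum_{i\text{ shifted}}R\zeta_i,\qquad M^\star=(\Lambda^3\omega^l,0,0)_l,
\label{ring}
\end{equation}
where the sums run over the selecting clouds.

By Lemma~\ref{lem:stable}, a switching cloud only has to decide whether to be shifted. The two choices leave the same points for the positions outside the ring. So the cloud is shifted if
\begin{equation}
\psh{M^\circ(x)}{(R-\Id)(\bar X+\zeta_i)},\qquad\bar X=(\Lambda^2\omega^{l+1/2},0,0)_l,
\label{decision}
\end{equation}
is positive, and it is not shifted if~\eqref{decision} is negative. Note that $\psh{M^\star}{(R-\Id)\bar X}=0$, because $\omega^{l+1}-\omega^l$ is orthogonal to $\omega^{l+1/2}$.

\paragraph{Target values.} Let $U\subset\mathcal V$ consist of the vectors whose only nonzero coordinates are the heights, and whose heights are linear combinations of $\cos(2\pi jl/\ell)$ and $\sin(2\pi jl/\ell)$ for $1\leq j\leq K$. This space is invariant under $R$ and has dimension $2K$. On it, $R-\Id$ has an inverse of norm at most $\ell$. Place the vectors $B$ and $D_a$ of Lemma~\ref{lem:counter} isometrically in $U$, and let $\delta=10^{-5p}$. Define
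\begin{align*}
\beta_i=\beta_{a,\pm}&=\pm\frac\delta{2t}(R-\Id)^{-1}D_a&&\text{for $i$ in the class }(a,\pm),\\
\beta_i&=\frac{\delta B-\zeta_0}t-\sum_a(\beta_{a,+}+R\beta_{a,-})&&\text{for $i$ in the ballast}.
\end{align*}
If each $\zeta_i$ with $i\geq1$ is replaced by $\beta_i$, then~\eqref{ring} becomes exactly $M^\star+\delta y(x)$. The vectors $\delta B$ and $\delta D_a$ are exponentially small in $K$, and $\E\|\zeta_0\|^2=10\ell=o(t)$. So $\beta=(\beta_i)\in\mathcal V^{I_0}$ has norm at most $1$ with probability tending to $1$.

\paragraph{Choice of the selection.} Let $F=U\oplus\R\,(R^{-1}-\Id)M^\star$, which is an orthogonal sum. Let $E=E_1+E_2\subset\mathcal V^{I_0}$, where $E_1=F^{I_0}$ and $E_2$ consists of the families that are constant on each class. Then $\beta\in E$.

The orthogonal projections $P_1$ and $P_2$ on $E_1$ and $E_2$ commute, so the projection $P$ on $E$ satisfies $P\preceq P_1+P_2$. The space $U$ is invariant under $R$, and the $\ell$ blocks of $(R^{-1}-\Id)M^\star$ have equal norms. Hence the diagonal block of $P$ that corresponds to a cell has trace at most
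\[
\lambda=\frac{2K+1}\ell+\frac5t=O(K^{-2}).
\]
Take $\varepsilon=\delta^6$. Then $\lambda(1+\log(1/\varepsilon))$, $Q/\nu$ and $\varepsilon\dim E$ all tend to $0$. The noise of the candidates is independent of $\zeta_0$, so we may apply Lemma~\ref{lem:select} conditionally on $\zeta_0$. With probability tending to $1$, there is a selection for which $\zeta=(\zeta_i)_{i\geq1}$ satisfies $\|P(\zeta-\beta)\|\leq\delta^3$. Fix such a selection. It satisfies
\begin{equation}
\Big\|\sum_{i\in\mathcal C}(\zeta_i-\beta_i)\Big\|\leq\sqrt t\,\delta^3\ \text{ for each class }\mathcal C,\qquad\|P_F(\zeta_i-\beta_i)\|\leq\delta^3\ \text{ for each }i,
\label{tuned}
\end{equation}
where $P_F$ is the orthogonal projection on $F$.

\paragraph{The algorithm follows the counter.} All the clouds of a class are shifted together. So the first bound in~\eqref{tuned} gives
\begin{equation}
\|M^\circ(x)-M^\star-\delta y(x)\|\leq(2K+1)\sqrt t\,\delta^3\qquad\text{for every }x.
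\label{close}
\end{equation}
Let $i$ belong to the class $(a,\pm)$. By~\eqref{close}, replacing $M^\circ(x)$ with $M^\star+\delta y(x)$ in~\eqref{decision} causes an error of at most $K^{O(1)}\delta^3$. The contribution of $\bar X$ then vanishes, since $\psh{M^\star}{(R-\Id)\bar X}=0$ and $\bar X$ has zero heights. Next, $(R^{-1}-\Id)(M^\star+\delta y(x))$ lies in $F$. By the second bound in~\eqref{tuned}, we may therefore replace $\zeta_i$ with $\beta_i$, again with an error of at most $K^{O(1)}\delta^3$. Finally, $M^\star$ is orthogonal to $U$. So~\eqref{decision} equals
\[
\pm\frac{\delta^2}{2t}\psh{y(x)}{D_a}+O\big(K^{O(1)}\delta^3\big).
\]
For $x=x^n$, the inner product has absolute value at least $1$ by Lemma~\ref{lem:counter}. Since $\delta$ is exponentially small in $K$, the first term determines the sign. Thus the class $(a,+)$ is shifted exactly when $x_a^{n+1}=1$, and the class $(a,-)$ exactly when $x_a^{n+1}=0$. Together with Lemma~\ref{lem:stable}, this shows that one step of the algorithm turns an admissible registration with pattern $x^n$ into one with pattern $x^{n+1}$.

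Start the algorithm from the average of an admissible registration with pattern $0$. By induction, the ring part of $Im_n$ is $M^\circ(x^n)$. For $n<2^p$, Lemma~\ref{lem:counter} and~\eqref{close} give $\|M^\circ(x^{n+1})-M^\circ(x^n)\|\geq\delta/2$, so $m_{n+1}\neq m_n$. Therefore
\[
T\geq2^p\geq2^{K/3}\geq\exp\big(c\,k^{1/17}\big)
\]
for an absolute constant $c>0$. \qed

\end{document}
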